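\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\Dc}{\mathcal D}
\newcommand{\crs}{c_{\mathrm{res}}}
\newcommand{\cph}{c_\phi}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Deep Residual Networks:\\
When Linear Width Suffices and When It Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide residual networks (ResNets) can be trained to zero loss by gradient descent, and it is natural to ask how wide they have to be. A theorem of Gulcu states that a width $m$ linear in the sample size $n$, and independent of the depth, is enough for smooth activations. We give a short proof of its conclusions, with a faster rate and larger step sizes, for $m\gtrsim n\|X\|^2/\lambda^2$ up to a factor $\log(\|X\|^2/\lambda)$. Here $X$ is the data matrix and $\lambda$ is the least eigenvalue of the tangent kernel of the first layer. The proof uses one perturbation inequality and one martingale estimate. It implies Gulcu's theorem if the two unspecified constants in its probability bound may depend on $n$. We show that the theorem is false otherwise, and that the exponents of $\|X\|$ and $\lambda$ in our width condition cannot be improved.
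\end{abstract}

\section{Introduction}

Skip connections \cite{he} make it possible to train very deep networks with first-order methods, although the loss is not convex. A common explanation is that the Jacobian of a wide network stays well conditioned near a random initialization \cite{jacot}. Much work has gone into finding the width at which this explanation starts to apply.

For ResNets of depth $H$, widths polynomial in $n$ and $H$ are shown to suffice in \cite{als,du}. For one hidden layer and a smooth activation, the width is reduced to order $n\|X\|^2/\lambda^2$ in \cite{os2}. The papers \cite{lzb1,lzb2} treat several architectures, including ResNets, by bounding the Hessian through the $\ell_\infty$ norms of the back-propagated vectors, with constants exponential in $H$. Linear width is reached in \cite{nguyen} for feedforward ReLU networks with a suitable initialization. It is also reached in \cite{mwsb} for gradient flow on ResNets with two-layer blocks, a weight-tied initialization and small labels. For ResNets with independent Gaussian weights, Gulcu \cite[Theorem 6.1]{gulcu} states that a width of order $n/\lambda$ suffices. Table~\ref{tab} compares the closest results.

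\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Paper & Network type & Width $m$\\ \hline
\cite{du} & ResNet & $\mathrm{poly}(n,H)$\\ \hline
\cite{os2} & One hidden layer & $n\|X\|^2/\lambda^2$\\ \hline
\cite{mwsb} & ResNet, tied initialization, gradient flow & $n$\\ \hline
\cite{gulcu} & ResNet & $n/\lambda$ (see Section~\ref{sec:main})\\ \hline
This paper & ResNet & $(n\|X\|^2/\lambda^2)\log(\|X\|^2/\lambda)$\\ \hline
\end{tabular}
\caption{Width conditions for smooth activations and the quadratic loss.}
\label{tab}
\end{table}

In this paper we reprove the theorem of \cite{gulcu}. The back-propagated vectors of the ResNet differ from the output vector by a random term. This term need not be short, but its projection on a given low-dimensional subspace is. Taking coordinate subspaces shows that the Jacobian varies slowly. Taking one more subspace per sample shows that it is as well conditioned as that of a network with one hidden layer. We never expand the products of layer matrices or compute the kernel of the deep network. Our results are as follows.
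\begin{enumerate}[i.]
\item Both conclusions of \cite[Theorem 6.1]{gulcu} hold at the width in the last row of Table~\ref{tab}. This width does not depend on $H$, and it is linear in $n$ when $\|X\|$ and $1/\lambda$ are bounded. The subadditivity assumption of \cite{gulcu} on the activation is not needed.
\item The probability bound of \cite{gulcu} has two unspecified constants. If they may depend on $n$, our result implies that theorem with its printed width condition. If they may not, that theorem is false. We give two counterexamples, which also show that the powers of $\lambda$ and $\|X\|$ in our condition are necessary.
\end{enumerate}

Several ingredients come from earlier work. The descent argument is that of \cite{os1}. The treatment of the shallow kernel and of the initial misfit follows \cite{os2,gulcu}, and bounding the Jacobian from below by its first block is the approach of \cite{gulcu}. Layerwise perturbation recursions appear in \cite{du}. The norm we put on back-propagated vectors is a variant of the $\ell_\infty$ norm of \cite{lzb1} and of the sparse test vectors of \cite{als}. Differentiating forwards to expose a martingale in a random ResNet is an idea used in \cite{mfbv}.

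Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:jac} contains the two main lemmas, and Section~\ref{sec:misfit} bounds the initial misfit. Section~\ref{sec:ball} controls the Jacobian on a ball around the initialization. The main result, the counterexamples and some open questions are in Section~\ref{sec:main}.

\section{Problem Setup}\label{sec:setup}

The data are unit vectors $x_1,\dots,x_n\in\R^d$, which form the rows of $X$, and a label vector $y\in\R^n\setminus\{0\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The activation satisfies $|\phi'|\le B$ and $|\phi''|\le M$. Throughout, $g$ is a standard normal variable. We put $\cph=1/\E[\phi(g)^2]$ and
\[
\Sigma=\E_{w\sim\mathcal N(0,I_d)}\big[\phi'(Xw)\phi'(Xw)^T\big]\odot XX^T,\qquad \lambda=\lambda_{\min}(\Sigma),
\]
and assume $\lambda>0$. Note that $\lambda\le B^2$ and $1\le\|X\|^2\le n$.

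\subsection{ResNet model}

Let $m$ be even and $0<\crs<1$. Put $\gamma_1=\sqrt{\cph/m}$, and $\gamma_h=\gamma=\crs/(H\sqrt m)$ for $2\le h\le H$. With $x^{(0)}=x$ and $z^{(h)}=W^{(h)}x^{(h-1)}\in\R^m$, the network is
\begin{equation}\label{model}
x^{(1)}=\gamma_1\phi(z^{(1)}),\qquad x^{(h)}=x^{(h-1)}+\gamma\phi(z^{(h)})\quad(2\le h\le H),\qquad f(x,\theta)=a^Tx^{(H)}.
\end{equation}
The vector $a$ is fixed. Its entries are $\pm\|y\|/\sqrt n$, with each sign occurring $m/2$ times. The parameter $\theta=(W^{(1)},\dots,W^{(H)})$ is regarded as one long vector, and its initial value $\theta_0$ has i.i.d.\ $\mathcal N(0,1)$ entries. Let $f(\theta)=(f(x_i,\theta))_{i\le n}$ and let $\J(\theta)$ be its Jacobian. Gradient descent on $\frac12\|f(\theta)-y\|^2$ reads
\[
\theta_{\tau+1}=\theta_\tau-\eta\J(\theta_\tau)^Tr_\tau,\qquad r_\tau=f(\theta_\tau)-y .
\]
Dividing $a$ and $y$ by $\|y\|/\sqrt n$ and multiplying $\eta$ by $\|y\|^2/n$ leaves the iterates unchanged. In all proofs we therefore take $\|y\|=\sqrt n$ and $a\in\{\pm1\}^m$.

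A subscript $i$ refers to the input $x_i$, and is dropped while one sample is under discussion. The matrix with rows $x_i^{(h)}$ is $X^{(h)}$. The letters $C,C_0,C_1,\dots$ denote positive constants depending only on $B,M,|\phi(0)|,\cph,\crs$ and on two parameters $\delta>0$ and $0<\delta'<1$. The value of $C$ may change from line to line.

\subsection{Probabilistic tools}

We use three standard facts \cite{blm,vershynin,tropp}.
\begin{enumerate}
\item[(F1)] An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\ell^2$ and $\Pp(F>\E F+s)\le e^{-s^2/(2\ell^2)}$ for $s\ge0$. An $m\times m$ standard Gaussian matrix satisfies $\E\|W\|\le2\sqrt m$.
\item[(F2)] A subspace $U$ of dimension $k\geq1$ contains a set of at most $5^k$ unit vectors $v$ such that $\|\Pi_Uz\|\le2\max_v\langle z,v\rangle$ for all $z$. Here $\Pi_U$ is the orthogonal projection on $U$.
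\item[(F3)] If $Y_1,\dots,Y_m$ are i.i.d.\ positive semidefinite $n\times n$ matrices with $\|Y_l\|\le Q$ and $\lambda_{\min}(\E Y_l)=\lambda$, then $\lambda_{\min}(\frac1m\sum_lY_l)\ge(1-\delta')\lambda$ except with probability $ne^{-\delta'^2m\lambda/(2Q)}$.
\end{enumerate}

\subsection{Meta convergence theorem}

The following is a variant of a theorem of \cite{os1}. We include its proof.

\begin{theorem}\label{meta}
Let $\Dc$ be a closed ball around $\theta_0$ of radius at least $4\|r_0\|/\alpha$. Suppose that on $\Dc$ we have $\alpha\le\|\J^Tu\|\le\beta$ for all unit vectors $u$, and that $\J$ is $L$-Lipschitz on $\Dc$ with $3L\|r_0\|\le\beta^2$. Then, for all $0<\eta\le\beta^{-2}$ and all $\tau$,
\begin{equation}\label{concl}
\|r_\tau\|^2\le\Big(1-\frac{\eta\alpha^2}2\Big)^\tau\|r_0\|^2,\qquad
\frac\alpha4\|\theta_\tau-\theta_0\|+\|r_\tau\|\le\|r_0\|.
\end{equation}
\end{theorem}

\begin{proof}
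Assume \eqref{concl} at time $\tau$, with $r=r_\tau\ne0$, and put $\J=\J(\theta_\tau)$ and $v=\J^Tr$. The step has length $\eta\|v\|\le\|r\|/\alpha$, so $\theta_{\tau+1}\in\Dc$. Since $\|r-\eta\J v\|^2\le\|r\|^2-\eta\|v\|^2$, Taylor's formula gives
\[
\|r_{\tau+1}\|\le\|r\|-\frac{\eta\|v\|^2}{2\|r\|}+\frac{L\eta^2\|v\|^2}2\le\|r\|-\frac{\eta\|v\|^2}{3\|r\|}.
\]
As $\|v\|\ge\alpha\|r\|$, the decrease is at least $\frac\alpha3\|\theta_{\tau+1}-\theta_\tau\|$ and at least $\frac{\eta\alpha^2}3\|r\|$. Both inequalities follow at time $\tau+1$, because $(1-s/3)^2\le1-s/2$ for $0\le s\le1$.
\end{proof}

\section{Jacobian Analysis of the ResNet}\label{sec:jac}

Put $D^{(h)}=\operatorname{diag}\phi'(z^{(h)})$. By the chain rule, the backward vectors $b^{(h)}=\partial f/\partial x^{(h)}$, $1\le h\le H$, satisfy
\begin{equation}\label{back}
b^{(H)}=a,\qquad b^{(h-1)}=\big(I+\gamma D^{(h)}W^{(h)}\big)^Tb^{(h)},\qquad
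\frac{\partial f}{\partial W^{(h)}}=\gamma_hD^{(h)}b^{(h)}{x^{(h-1)}}^T.
\end{equation}
We work in the set $\G=\{\theta:N(\theta)\le3\sqrt m\}$, where $N$ is the $1$-Lipschitz function
\[
N(\theta)=\max\Big\{\max_i\|W^{(1)}x_i\|,\ \Big(\frac1H\sum_{h=2}^H\|W^{(h)}\|^2\Big)^{1/2}\Big\}.
\]
At $\theta_0$, each of the $n+1$ terms in this maximum has second moment at most $4m+1\le4.5m$ by (F1). Applying (F1) again,
\begin{equation}\label{Nbound}
\Pp\big(N(\theta_0)>2.5\sqrt m\big)\le(n+1)e^{-m/16}.
\end{equation}
On $\G$, the growth factors $\Gamma_h=1+\gamma B\|W^{(h)}\|$ satisfy
\begin{equation}\label{growth}
\Gamma_2\cdots\Gamma_H\le\Gamma:=e^{3B\crs}.
\end{equation}
Thus a nonnegative sequence with $u_h\le\Gamma_hu_{h-1}+e_h$ and $e_h\ge0$ is bounded by $\Gamma(u_1+\sum_he_h)$, and the same holds for recursions that run backwards.

\subsection{Upper bound}

Let $A=3B\sqrt{\cph}+(\sqrt{\cph}+\crs)|\phi(0)|$. On $\G$ we have $\|x^{(1)}\|\le\sqrt{\cph}(3B+|\phi(0)|)$ and $\|x^{(h)}\|\le\Gamma_h\|x^{(h-1)}\|+\crs|\phi(0)|/H$. Together with \eqref{back}, this gives
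\begin{equation}\label{sizes}
\|x^{(h)}\|\le A\,\Gamma_2\cdots\Gamma_h,\qquad\|b^{(h)}\|\le\sqrt m\,\Gamma_{h+1}\cdots\Gamma_H.
\end{equation}
So the first block of a row of $\J$ has norm at most $B\Gamma\sqrt{\cph}$, and each other block has norm at most $B\Gamma\crs A/H$. Summing squares over blocks and rows,
\begin{equation}\label{beta}
\|\J(\theta)\|\le\beta:=\|y\|\,B\Gamma\Big(\sqrt{\cph}+\frac{\crs A}{\sqrt H}\Big)\qquad(\theta\in\G).
\end{equation}

\subsection{Perturbation bound}

Let $\theta,\tilde\theta\in\G$ and $t=\|\tilde\theta-\theta\|$, and write $\Delta$ for the change of a quantity from $\theta$ to $\tilde\theta$. Put $\omega_1=1$ and $\omega_h=1+\|W^{(h)}\|/\sqrt m$ for $h\ge2$, so that $\sum_{h\ge2}\omega_h^2\le16H$. From $\Delta z^{(h)}=W^{(h)}\Delta x^{(h-1)}+(\Delta W^{(h)})\tilde x^{(h-1)}$ we get $\|\Delta x^{(1)}\|\le\gamma_1Bt$ and $\|\Delta x^{(h)}\|\le\Gamma_h\|\Delta x^{(h-1)}\|+C\gamma t$. Hence
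\begin{equation}\label{forward}
\|\Delta x^{(h)}\|\le Ct/\sqrt m,\qquad\|\Delta z^{(h)}\|\le C\omega_ht.
\end{equation}

For an integer $1\le k\le m$, let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value. The other entries are at most $\|v\|_{(k)}/\sqrt k$ in absolute value, so for every diagonal matrix $P$,
\begin{equation}\label{topk}
\|Pv\|\le\big(\|P\|+\|P\|_F/\sqrt k\big)\|v\|_{(k)}.
\end{equation}

\begin{lemma}\label{stab}
Let $t\le2\sqrt k$, fix a sample, and put $s=\max_h\|b^{(h)}(\theta)\|_{(k)}$. Then
\[
\max_h\|\Delta b^{(h)}\|+\|\Delta(D^{(1)}b^{(1)})\|+\sqrt m\,\|\Delta\nabla_\theta f\|\le Cs\min(1,t).
\]
\end{lemma}

\begin{proof}
Put $\mu=s\min(1,t)$. We have $t/\sqrt k\le2\min(1,t)$ and $s\ge\|a\|_{(k)}=\sqrt k$, so $t\le2\mu$. By \eqref{forward}, $\|\Delta D^{(h)}\|\le\|\Delta D^{(h)}\|_F\le C\omega_ht$, and also $\|\Delta D^{(h)}\|\le2B$. Thus \eqref{topk} gives $\|(\Delta D^{(h)})b^{(h)}\|\le C\omega_h\mu$. Omitting the superscript $(h)$ on the right, \eqref{back} yields
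\begin{equation}\label{dback}
\Delta b^{(h-1)}=(I+\gamma\tilde D\tilde W)^T\Delta b+\gamma(\Delta W)^T\tilde Db+\gamma W^T(\Delta D)b.
\end{equation}
The last two terms have norm at most $C\omega_h^2\mu/H$, and $\Delta b^{(H)}=0$. By \eqref{growth} for $\tilde\theta$ we get $\|\Delta b^{(h)}\|\le C\mu$, and then $\|\Delta(D^{(h)}b^{(h)})\|\le C\omega_h\mu$. By \eqref{back}, \eqref{sizes} and \eqref{forward}, block $h$ of the gradient changes by at most $C\gamma_h\omega_h\mu$. Finally, $\sum_h\gamma_h\omega_h\le C/\sqrt m$.
\end{proof}

\subsection{Backward vectors at initialization}

\begin{lemma}\label{proj}
Let $U\subseteq\R^m$ be a subspace of dimension at most $k$, which may depend on the initial $W^{(1)}$ but not on the other weights. For every sample, every $1\le h\le H$ and every $s>0$,
\[
\Pp\big(\theta_0\in\G,\ \|\Pi_U(b^{(h)}(\theta_0)-a)\|>s\big)\le5^ke^{-Hs^2/C_2},\qquad C_2=1+16(\crs B\Gamma)^2.
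\]
\end{lemma}

\begin{proof}
Condition on $W^{(1)}$ and fix a unit vector $v\in U$. Propagate it forwards by $v_h=v$ and $v_j=(I+\gamma D^{(j)}W^{(j)})v_{j-1}$. Then $\langle b^{(h)},v\rangle=\langle a,v_H\rangle$, so
\[
\langle b^{(h)}-a,v\rangle=\gamma\sum_{j>h}\xi_j,\qquad
\xi_j=\sum_{l=1}^ma_lZ_l,\qquad Z_l=\phi'(w_l^Tx^{(j-1)})\,w_l^Tv_{j-1},
\]
where the $w_l$ are the rows of $W^{(j)}$. Given the layers before $j$, the $Z_l$ are i.i.d.\ and $|Z_l|\le B|w_l^Tv_{j-1}|$. The signs $a_l$ are balanced, so $\xi_j$ is a sum of $m/2$ independent copies of $Z_1-Z_2$. By symmetry and convexity, and still conditionally,
\[
\E e^{u(Z_1-Z_2)}=\E\cosh\big(u(Z_1-Z_2)\big)\le\E\cosh(2uZ_1)\le e^{2u^2B^2\|v_{j-1}\|^2}\qquad(u\in\R).
\]
Let $\xi_j'=\xi_j\mathbf 1\{\|v_{j-1}\|\le\Gamma\}$, which equals $\xi_j$ on $\G$. Integrating out the layers from last to first gives
\[
\E\exp\Big(u\gamma\sum_{j>h}\xi_j'\Big)\le\exp\big(Hm\gamma^2u^2B^2\Gamma^2\big)=\exp\big(u^2(\crs B\Gamma)^2/H\big).
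\]
By Markov's inequality with the best $u$, $\Pp(\gamma\sum_j\xi_j'>s/2)\le e^{-Hs^2/C_2}$. Now use (F2).
\end{proof}

\section{Upper Bound for the Initial Misfit}\label{sec:misfit}

With $X^{(0)}=X$, put
\[
p_\delta=\min\Big\{\frac1\delta,\ \sum_{h=0}^{H-1}\E\exp\Big(-\frac{\delta^2n}{2\|X^{(h)}\|^2}\Big)\Big\}.
\]

\begin{lemma}\label{misfit}
We have $\Pp(\theta_0\in\G,\ \|r_0\|>C_1\sqrt n)\le p_\delta$ for a constant $C_1$.
\end{lemma}

\begin{proof}
Write $f(\theta_0)=\sum_h\gamma_h\sqrt m\,F_h$, where $F_h=m^{-1/2}\phi(X^{(h-1)}{W^{(h)}}^T)a$, and note that $\sum_h\gamma_h\sqrt m\le C$. Condition on the layers before $h$. The entries of $F_h$ have mean zero because the signs are balanced, and (F1) applied to each neuron gives $\E\|F_h\|^2\le B^2\|X^{(h-1)}\|_F^2$. Moreover $F_h$ is $B\|X^{(h-1)}\|$-Lipschitz in $W^{(h)}$. By (F1),
\[
\|F_h\|\le B\|X^{(h-1)}\|_F+\delta B\sqrt n
\]
except with conditional probability $\exp(-\delta^2n/(2\|X^{(h-1)}\|^2))$. On $\G$ we have $\|X^{(h-1)}\|_F\le C\sqrt n$ by \eqref{sizes}, which proves the second bound in $p_\delta$. The event $\|X^{(h-1)}\|_F\le C\sqrt n$ is determined by the layers before $h$, so also $\E[\|F_h\|\mathbf 1\{\theta_0\in\G\}]\le C\sqrt n$. Markov's inequality for $\|f(\theta_0)\|$ then gives the first bound.
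\end{proof}

\section{Variation of the Jacobian over a Ball}\label{sec:ball}

We now verify the hypotheses of Theorem~\ref{meta}. Define
\begin{equation}\label{alpha}
\alpha=(1-\delta')\frac{\|y\|}{\sqrt n}\sqrt{\cph\lambda},\qquad
m_0=C_0\,\frac{n\|X\|^2}{\lambda^2}\log\frac{2B^2\|X\|^2}{\lambda}.
\end{equation}

\begin{lemma}\label{ball}
There are constants $C_0,C_3$ such that, for $m\ge m_0$, the hypotheses of Theorem~\ref{meta} hold with $\alpha$ from \eqref{alpha} and $\beta$ from \eqref{beta}, except with probability $p_\delta+5ne^{-m\lambda/(C_3\|X\|^2)}$.
\end{lemma}

\begin{proof}
Let $k=n+\lceil16C_1^2n/\alpha^2\rceil\le Cn/\lambda$, and let $\Dc$ be the ball of radius $\sqrt k$ around $\theta_0$. Put $\eps=\eps_0\sqrt\lambda/(B\|X\|)\le\eps_0$. The constant $\eps_0\le1/2$ is chosen below, and the constants $C$ in this proof do not depend on it or on $C_0$. We have $m/k\ge(C_0/C)\,q\log(2q)$ with $q=B^2\|X\|^2/\lambda\ge1$, and $\log(5es)/s$ decreases for $s\ge1$. So if $C_0$ is large enough in terms of $\eps_0$, then
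\begin{equation}\label{entropy}
k\le k\log(5em/k)\le\eps^2m/(2C_2).
\end{equation}

\emph{The good event.} Write $D_i=D_i^{(1)}(\theta_0)$ and $U_i=\operatorname{span}\{D_iD_ja:j\le n\}$. For $u\in\R^n$ let $V_u=\gamma_1\sum_ju_jD_jax_j^T$. This is what $\J(\theta_0)^Tu$ would be without the residual layers. Consider the following conditions.
\begin{enumerate}[(a)]
\item $N(\theta_0)\le2.5\sqrt m$ and $\|r_0\|\le C_1\sqrt n$.
\item $\|V_u\|_F^2\ge(1-\delta')\cph\lambda$ for all unit vectors $u$.
\item $\|\Pi_U(b_i^{(h)}(\theta_0)-a)\|\le\eps\sqrt m$ for all $i$ and $h$, whenever $U$ is $U_i$ or is spanned by $k$ coordinate vectors.
\end{enumerate}
Condition (a) is covered by \eqref{Nbound} and Lemma~\ref{misfit}. For (b), note that $\|V_u\|_F^2=\frac{\cph}m\sum_lu^TY_lu$, where $Y_l=\operatorname{diag}\phi'(Xw_l)\,XX^T\operatorname{diag}\phi'(Xw_l)$ and the $w_l$ are the rows of $W^{(1)}$. Here $\E Y_l=\Sigma$, so (F3) applies with $Q=B^2\|X\|^2$. In (c) there are at most $2(em/k)^k$ subspaces for each $i$. By Lemma~\ref{proj} and \eqref{entropy}, the probability that $\theta_0\in\G$ and (c) fails is at most
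\[
2nHe^{-H\eps^2m/(2C_2)}\le2ne^{-\eps^2m/(2C_2)}.
\]
These failure probabilities add up to at most the stated bound. From now on assume (a)--(c). Then $4\|r_0\|/\alpha\le\sqrt k\le\sqrt m/2$. So $\Dc$ is large enough, $\Dc\subseteq\G$, and $\|\J\|\le\beta$ on $\Dc$.

\emph{The Lipschitz constant.} By (c), $\|b_i^{(h)}(\theta_0)\|_{(k)}\le\sqrt k+\eps\sqrt m\le2\eps\sqrt m$. For $\theta\in\Dc$, Lemma~\ref{stab} applied to the pair $(\theta_0,\theta)$ gives
\begin{equation}\label{flat}
\|b_i^{(h)}(\theta)\|_{(k)}\le C\eps\sqrt m,\qquad\|d_i\|\le C\eps\sqrt m,
\end{equation}
where $d_i=D_i^{(1)}(\theta)b_i^{(1)}(\theta)-D_ib_i^{(1)}(\theta_0)$. Applied to any two points of $\Dc$, the same lemma now shows that each row of $\J$ is $C\eps$-Lipschitz. So we may take $L=C\eps\sqrt n$. For small $\eps_0$ we get $3L\|r_0\|\le C\eps_0n\le B^2\cph n\le\beta^2$.

\emph{The lower bound.} Let $\theta\in\Dc$, let $u$ be a unit vector, and put $V=V_u$. Let $V'$ be the first block of $\J(\theta)^Tu$. By \eqref{back},
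\[
\langle V'-V,V\rangle=\gamma_1\sum_iu_i\Big(\langle d_i,Vx_i\rangle+\langle b_i^{(1)}(\theta_0)-a,\ D_iVx_i\rangle\Big).
\]
Since $D_iVx_i\in U_i$, (c) and \eqref{flat} bound the absolute value of the right side by
\[
C\eps\sum_i|u_i|\,\|Vx_i\|\le C\eps\|VX^T\|_F\le C\eps\|X\|\,\|V\|_F .
\]
Therefore
\[
\|\J(\theta)^Tu\|\ge\frac{\langle V',V\rangle}{\|V\|_F}\ge\|V\|_F-C\eps\|X\|\ge\sqrt{(1-\delta')\cph\lambda}-C\eps_0\sqrt\lambda .
\]
This is at least $\alpha$ for small $\eps_0$, because $\sqrt{1-\delta'}>1-\delta'$.
\end{proof}

\section{Main Result, Sharpness and Future Work}\label{sec:main}

\subsection{Main result}

Theorem~\ref{meta} and Lemma~\ref{ball} together prove the following.

\begin{theorem}\label{main}
Consider the ResNet \eqref{model} of any depth $H$, with unit inputs, $|\phi'|\le B$, $|\phi''|\le M$, $\lambda>0$ and standard Gaussian initial weights. Let $\delta>0$ and $0<\delta'<1$, and define $\alpha,\beta$ by \eqref{alpha} and \eqref{beta}. Suppose that
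\[
m\ge m_0=C_0\,\frac{n\|X\|^2}{\lambda^2}\log\frac{2B^2\|X\|^2}{\lambda}.
\]
Then, with probability at least $1-p_\delta-5ne^{-m\lambda/(C_3\|X\|^2)}$, gradient descent with any step size $0<\eta\le\beta^{-2}$ satisfies, for all $\tau$,
\begin{gather*}
\|f(\theta_\tau)-y\|^2\le\Big(1-\frac{\eta\alpha^2}2\Big)^\tau\|f(\theta_0)-y\|^2,\\
\frac\alpha4\|\theta_\tau-\theta_0\|+\|f(\theta_\tau)-y\|\le\|f(\theta_0)-y\|.
\end{gather*}
The constants $C_0,C_3$ do not depend on $n,m,d,H$ or the data.
\end{theorem}

With $\eta=\beta^{-2}$, the residual is halved every $O(n/\lambda)$ iterations. The corresponding count in \cite{gulcu} is of order $n^2$.

We now deduce \cite[Theorem 6.1]{gulcu}. That theorem assumes in addition that $|\phi|$ is subadditive and that $H$ is large. It asserts \eqref{concl} with $\alpha_{\delta'}$ in place of $\alpha$, for step sizes in a subinterval of $(0,\beta_{\delta'}^{-2}]$, where
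\[
\alpha_{\delta'}=(1-\delta')e^{-2B\crs}\alpha,\qquad
\beta_{\delta'}=\frac{\|y\|B\Gamma\sqrt{\cph}}{\sqrt{1-\delta'}}\Big(1+\frac{3B\crs-\frac12\log(1-\delta')}{\sqrt H}\Big).
\]
Its width condition is $m\ge K_{\delta,\delta'}n$, with an explicit $K_{\delta,\delta'}\le C(1+\max_h\|X^{(h)}\|_F^2/n)/\lambda$. Its failure probability is
\begin{equation}\label{gprob}
\kappa_1me^{-\kappa_2m\delta'}+He^{-m^2/2}+\sum_{h=0}^{H-1}\exp\Big(-\frac{\delta^2n}{2\|X^{(h)}\|^2}\Big)
\end{equation}
for unspecified constants $\kappa_1,\kappa_2$. The terms with $h\ge1$ are random conditional probabilities, and we read them in expectation.

Clearly $\alpha_{\delta'}\le\alpha$. If $\phi(0)=0$, which the derivation of $\beta_{\delta'}$ in \cite{gulcu} uses implicitly, then $\beta\le\beta_{\delta'}$ for every $H$. In general $1/\sqrt{\cph}\le B+|\phi(0)|$, so $\beta\le\beta_{\delta'}$ once $H$ exceeds a threshold depending on $\delta',B,\crs$ and $|\phi(0)|$. The last dependence disappears if $|\phi(0)|\le B$, as for softplus.

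\begin{corollary}\label{cor}
For such $H$, and with $\kappa_2=\lambda/(C_3\delta'\|X\|^2)$, Theorem 6.1 of \cite{gulcu} holds
\begin{enumerate}[i.]
\item with $K_{\delta,\delta'}$ replaced by $m_0/n$ and with $\kappa_1=5$;
\item with $K_{\delta,\delta'}$ as printed and with $\kappa_1=5e^{\kappa_2m_0\delta'}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\ge m_0$, Theorem~\ref{main} covers all the required step sizes, and \eqref{concl} remains true when $\alpha$ is decreased. Its failure probability is at most \eqref{gprob}, since $n\le m$ by \eqref{entropy}. For $m<m_0$, in case ii, the quantity \eqref{gprob} exceeds $1$.
\end{proof}

In case ii the constant $\kappa_1$ grows with $n$, and the statement is empty for $m<m_0$. The next subsection shows that a loss of this kind cannot be avoided. It is not needed for the results above.

\subsection{Sharpness of the width condition}

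The width $n/\lambda$ in \cite{gulcu} comes from its Lemma 5.1, where a probability bound for one fixed perturbation of $\theta_0$ is used for the whole ball. We show that at this width the ball may contain no solution at all. Let $\mathcal B$ be the closed ball of radius $R=4\|r_0\|/\alpha_{\delta'}$ around $\theta_0$. If \eqref{concl} holds with $\alpha_{\delta'}$ for some admissible step size, then $\mathcal B$ contains a solution of $f(\theta)=y$, by compactness.

All activations below are increasing, with $\phi(0)=0$, $B=1$, and $M,\cph,1/\cph$ bounded by absolute constants. So the constants of Sections~\ref{sec:jac} and~\ref{sec:misfit} are uniform over them. In each case $|\phi|$ is subadditive on both half-lines, and hence on $\R$ by monotonicity.

Fix any $H$ and $\delta'$, and let $n\to\infty$ through even values with $m\ge n$. From now on constants may depend on $H$. By \eqref{Nbound} and \eqref{sizes}, we can fix $\delta\ge10$ so that the expected sum in \eqref{gprob} is at most $0.1+o(1)$. Let $\mathcal E$ be event (a) in the proof of Lemma~\ref{ball}. It has probability at least $0.9-o(1)$. On $\mathcal E$ we have $K_{\delta,\delta'}\le C/\lambda$ and $R^2\le Cn/\lambda$. Hence there is a constant $C_4$ such that
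\begin{equation}\label{common}
m\ge C_4n/\lambda\quad\Longrightarrow\quad m\ge K_{\delta,\delta'}n\ \text{ and }\ \mathcal B\subseteq\G\quad\text{on }\mathcal E.
\end{equation}

\begin{proposition}\label{ex1}
For every small $\sigma>0$ there are an activation and, for each even $n$, a data set with the following properties. We have $\|X\|^2=2$, and $\lambda$ is of order $\sigma^2$ and independent of $n$. If $C_4n/\lambda\le m\le n/(C\lambda^2)$, then on $\mathcal E$ the ball $\mathcal B$ contains no solution of $f(\theta)=y$.
\end{proposition}

\begin{proof}
Fix a smooth nonzero function $\chi:\R\to[0,1]$ supported in $[1,2]$, and put
\[
\phi(z)=\tanh z+\psi(z),\qquad\psi(z)=\sigma^2\chi(|z|)\cos(z/\sigma).
\]
Then $\psi'=O(\sigma)$ and $\psi''=O(1)$. For small $\sigma$ we have $0<\phi'\le1$, and $\phi(z)/z$ decreases in $|z|$ on each half-line, because $\tanh$ has these properties with a margin on the support of $\psi$. The second property gives subadditivity.

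Take the inputs $\pm e_1,\dots,\pm e_{n/2}$, with label $\sqrt{n/2}$ at $\pm e_1$ and $0$ elsewhere. Then $\Sigma$ is block diagonal with equal $2\times2$ blocks. As $\phi'(\pm g)=\tanh'(g)\pm\psi'(g)$, their eigenvalues are $2\E\tanh'(g)^2$ and $2\E\psi'(g)^2$. So $\lambda/\sigma^2\to\E\chi(|g|)^2>0$ as $\sigma\to0$.

Let $\theta\in\G$, and let $s_h$ be the sum of the vectors $x^{(h)}$ for the inputs $e_1$ and $-e_1$. Since $\tanh$ is odd, $|\phi(z)+\phi(z')|\le|z+z'|+2\sigma^2$. Hence $\|s_1\|\le C\sigma^2$ and $\|s_h\|\le\Gamma_h\|s_{h-1}\|+2\sigma^2/H$. It follows that $|f(e_1,\theta)+f(-e_1,\theta)|\le C\sigma^2\sqrt m$. For $m\le n/(C\lambda^2)$ this is less than the required value $\sqrt{2n}$. We conclude by \eqref{common}.
\end{proof}

Fix $\sigma$ so small that $C_4/\lambda<1/(C\lambda^2)$, and take $m$ in the range of Proposition~\ref{ex1}. With probability at least $0.9-o(1)$, the width condition of \cite{gulcu} holds and its conclusion fails. If $\kappa_1,\kappa_2$ did not depend on the size of the data set, \eqref{gprob} would be at most $0.1+o(1)$. \emph{So the printed theorem is false for such constants}, even if they depend on $\phi,\lambda,\|X\|,H,\crs,\delta$ and $\delta'$. The proposition also shows that the exponent of $\lambda$ in $m_0$ is optimal. We turn to $\|X\|$.

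\begin{proposition}\label{ex2}
Let $0<\zeta<1$ and $\crs=\zeta/40$. For each large even $n$ there are an activation and a data set with $\lambda\ge n^{-2\zeta}/C$ such that, at width $m=2\lceil n^{2+\zeta}\rceil$, the ball $\mathcal B$ contains no solution of $f(\theta)=y$ with probability at least $0.9-o(1)$.
\end{proposition}

\begin{proof}
\emph{The activation.} Put $\sigma=n^{-\zeta}$ and define $T>0$ by $e^{-T^2/2}=1/(n\sigma)$. Let $Y=T+\sigma Y_0$, where $Y_0$ has a fixed smooth density supported in $[0,1]$, and let $\Psi$ be the distribution function of $Y$. Put
\[
\phi(z)=z-\nu(z),\qquad\nu(z)=\sigma^2\,\E\lfloor z_+/Y\rfloor=\sigma^2\sum_{j\ge1}\Psi(z/j).
\]
The floor function is superadditive, so $|\phi|$ is subadditive on both half-lines. Only $j\in[z/(2T),z/T]$ contribute to $\nu'(z)$ and $\nu''(z)$, and $\sum1/j\le2$ over this range. Thus $0\le\nu'\le C\sigma$, $|\nu''|\le C$ and $\cph\to1$. With $\pi(z)=(z-T+1)_+$ we also have $0\le\nu\le\sigma^2\min(\pi,\pi^2)$.

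\emph{The data.} Let $e_0,\dots,e_n$ be orthonormal, and let $q_i$ be the unit vector in the direction of $e_i-\frac1n\sum_{j\ge1}e_j$. Put $\rho=\sqrt{1-\sigma^2}$. Take $x_i=\pm\rho e_0+\sigma q_i$, using each sign $n/2$ times, and $y_i=1$. Note that $\sum_ix_i=0$.

\emph{The eigenvalue.} For $v\in\R^n$, let $v_\pm$ be the sums of its entries over the two sign classes, and let $v_\perp$ be its component orthogonal to $(1,\dots,1)$. We have $v^T\Sigma v=\E\|Z\|^2$ for $Z=\sum_iv_i\phi'(w^Tx_i)x_i$. From $\E Z=\E\phi'(g)\,X^Tv$ we get
\[
(v_+-v_-)^2+\sigma^2\|v_\perp\|^2\le Cv^T\Sigma v.
\]
Put $t=\rho w^Te_0$ and $G(s)=\E\nu'(s+\sigma g)$. Then $\E[Z^Te_0\mid t]=\rho\big(v_+-v_--v_+G(t)+v_-G(-t)\big)$, so also
\[
\E\big(v_+G(t)-v_-G(-t)\big)^2\le Cv^T\Sigma v .
\]
By symmetry assume $|v_+|\ge|v_-|$. The event $t\in[T,T+\sigma]$ has probability at least $1/(Cn)$. On it $G(t)\ge\sigma/C$, because $\int_T^{T+\sigma}\nu'=\sigma^2$, while $G(-t)\le C\sigma\Pp(\sigma g\ge2T)=o(\sigma)$. So $\sigma^2v_+^2/n\le Cv^T\Sigma v$. Since $\|v\|^2=\|v_\perp\|^2+(v_++v_-)^2/n$, we obtain $\lambda\ge\sigma^2/C$. In particular, on $\mathcal E$ we have $R^2\le Cn^{1+2\zeta}$ and $\mathcal B\subseteq\G$.

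\emph{The mean output.} Let $\bar b^{(h)}$ be the backward vectors of the network with the same weights and the identity activation. They do not depend on the input. Telescoping $\langle\bar b^{(h)},x^{(h)}\rangle$ gives $f(x,\theta)=\gamma_1\langle\bar b^{(1)},W^{(1)}x\rangle-\sum_h\gamma_h\langle\bar b^{(h)},\nu(z^{(h)})\rangle$. As $\sum_ix_i=0$,
\begin{equation}\label{mean}
\frac1n\sum_if(x_i,\theta)=-\frac1n\sum_{i,h}\gamma_h\langle\bar b^{(h)},\nu(z_i^{(h)})\rangle.
\end{equation}
The following three bounds hold at $\theta_0$ with probability $1-o(1)$. First, $\|\bar b^{(h)}\|_\infty\le1+\log n$ for all $h$, by Lemma~\ref{proj} for the identity activation and the coordinate axes. Second, $\|x_i^{(1)}\|\le e^{\crs}$ for all $i$ by (F1), and so $\|x_i^{(h)}\|\le e^{4\crs}$ by \eqref{growth}. Third, the numbers $Q_{ih}=\|\pi(z_i^{(h)}(\theta_0))\|$ satisfy
\[
\frac1n\sum_{i,h}Q_{ih}^2\le n^{1+2\zeta+\zeta/4}.
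\]
This follows from Markov's inequality. Indeed, given earlier layers with $\|x_i^{(h-1)}\|\le e^{4\crs}$, the mean of $Q_{ih}^2$ is at most $Cm\exp(-e^{-8\crs}(T-1)^2/2)\le n^{1+2\zeta+\zeta/5+o(1)}$.

Assume these bounds and $\mathcal E$. Within $\mathcal B$, the vectors $z_i^{(h)}$ and $\bar b^{(h)}$ move by at most $CR$, by \eqref{forward} and by \eqref{dback} with $\Delta D=0$. So for $\theta\in\mathcal B$,
\[
|\langle\bar b^{(h)},\nu(z_i^{(h)})\rangle|\le(1+\log n)\|\nu(z_i^{(h)})\|_1+CR\|\nu(z_i^{(h)})\|\le C\sigma^2(Q_{ih}^2+R^2)\log n.
\]
Since $\gamma_h\le Cn^{-1-\zeta/2}$, the mean output \eqref{mean} is $O(n^{-\zeta/4}\log n)$ on $\mathcal B$, whereas the mean label is $1$.
\end{proof}

As $\|X\|^2\le n$ and $\zeta$ is arbitrary, $m_0$ in Theorem~\ref{main} cannot be replaced by $Cn\|X\|^p/\lambda^q$ for any $p<2$ and any $q$. In particular, for general data no width of the form $n\cdot\mathrm{poly}(1/\lambda)$ gives these conclusions.

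\subsection{Future work}

Some questions remain open.
\begin{enumerate}[i.]
\item Can the logarithm in $m_0$ be removed?
\item Our counterexamples use specially built activations. Can the factor $\|X\|^2$ be reduced for a fixed standard activation such as softplus?
\item The counterexamples exclude solutions near the initialization only. At which width does gradient descent reach a more distant global minimum?
\end{enumerate}

\end{document}
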